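# Lower Bounds for the Generalized Gradient Selection Approach to the Decomposition Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** List extended gradient selection from support vector machines to all convex quadratic problems that are decomposable by pairing. He proved convergence and asked whether the known bounds on its speed extend as well. We show that the polynomial bounds do not. For every even working set size $q$, there are problems with one equality constraint, $5q/2$ variables and a Hessian close to the identity on which reaching a fixed accuracy takes exponentially many iterations in the input length. For $q=2$, positive definite Hessians and worst-case tie-breaking, we also determine how the iteration count depends on the constraint matrix in two cases, up to factors involving only the dimension and the condition number. Under the best choice of class representatives, it grows with the square of a ratio of two column lengths. If every class has two columns, then for any choice it is a product of logarithms, which can be exponential in the number of constraints.

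## 1 Introduction

The training of a support vector machine (SVM) leads to a problem of the form

$$\min_x f(x):=\tfrac12x^\top Qx+c^\top x\quad\text{s.t.}\quad l\le x\le u,\ \ Ax=d, \tag{1}$$

with $x\in\mathbb R^m$ and a dense positive semi-definite matrix $Q$. The decomposition method solves it by repeatedly optimizing over a small working set of variables. A standard way to choose this set is to take the pairs of indices that violate the KKT conditions most strongly [2, 3]. Lin [4] proved that this gradient selection converges for the $C$-SVM, under a definiteness assumption on $Q$.

List [1] carried the selection and Lin's theorem over to a much larger class of constraint matrices. The columns of $A$ may fall into several classes of parallel vectors, and their lengths are arbitrary. He closed by asking whether results on the speed of convergence, namely Lin's linear rate [5] and the polynomial bound of Hush and Scovel [6], extend to this setting.

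Later work gives reason to expect so. List and Simon [7] obtained a polynomial iteration bound that does not depend on the entries of $A$, using a different selection based on rate certifying sets. In [8] they proved rates for maximal violating pairs in SVM optimization, including an $O(\log 1/\varepsilon)$ bound for strictly convex objectives. Chen, Fan and Lin [9] studied pairs that attain a fixed fraction of the maximal violation. Ramesh et al. [10] analyzed greedy pairs under a sum constraint. We are not aware of lower bounds that address the new freedom in [1], which consists of the column lengths and the choice of a representative in each class.

### 1.1 Aim of this paper

We ask what this freedom costs. Arithmetic is exact throughout, and all our examples have a positive definite $Q$, so they satisfy the assumption made in [1].

1. **There is no polynomial bound.** For $q=2$ and $A=(W,W,1,1,1)$, gradient selection can need $W^2/16$ iterations to reach absolute error $1/8$. The Hessian is almost the identity, no bound is ever active, and the selected pair is always unique. Copies of this example cover every even $q$ (Corollary 1).
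2. **Nearly maximal pairs do not help.** Fix $\sigma>1/2$. There are problems with one constraint and $O(m^3)$-bit entries on which every rule that selects pairs with at least $\sigma$ times the maximal violation needs $2^{m/2-2}$ iterations to gain one digit (Theorem 3).
3. **Within a class, the cost is quadratic.** Let $\chi(A)$ be the largest ratio, over the classes, of the second longest to the shortest column. Let $q=2$, and let some class have at least three columns. With the best representatives and worst-case tie-breaking, the number of iterations per digit is of order exactly $\chi(A)^2$ (Corollary 2).
4. **Between classes, the cost is a product of logarithms.** For $q=2$ and $s\ge2$ classes of two columns each, the number of iterations per digit is of order exactly a product of $s-2$ logarithms, determined by the representatives (Corollary 2). A poor choice can turn a polynomial count into $2^{s-2}$.

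In items 3 and 4, the dimension and a bound $\kappa>1$ on the condition number of $Q$ are fixed.

Rescaling the variables turns each class into an unweighted sum, and may multiply the condition number by the squared spread of the scaling factors. An upper bound with this quadratic loss is therefore to be expected from [8]. What is new is that the loss really occurs within a class, even for nearly separable objectives. Between classes it shrinks to logarithms, but these multiply.

## 2 Definitions and Notations

### 2.1 Notations

Following [1], problem (1) is *decomposable by pairing* if every set of pairwise linearly independent columns of $A$ is linearly independent. We assume this throughout. Parallel columns form a *class*. In class $r$ one column $a_r$ is chosen as *representative*, and $\lambda_i$ is defined by $\lambda_iA_i=a_r$. In the coordinates $z_i:=x_i/\lambda_i$, the equation $Ax=d$ prescribes the sum of the $z_i$ over each class. A class with one column fixes its variable, so we assume that each of the $s$ classes has at least two.

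Put
$$h_i(x):=\lambda_i\nabla f(x)_i=\partial f/\partial z_i .$$
An index $i$ is a *top candidate* if the bounds allow $z_i$ to decrease, and a *bottom candidate* if they allow it to increase. A top candidate $i$ and a bottom candidate $j$ of the same class form a pair with *violation* $h_i-h_j$. We write $V(x)$ for the largest violation, or $0$ if none is positive. A feasible $x$ is optimal iff $V(x)=0$ [1, Theorem 1].

Let $\alpha_r$ be the second smallest and $\beta_r$ the largest of the numbers $|\lambda_i|$ in class $r$, counted with multiplicity. Then
$$\chi(A):=\max_r\beta_r/\alpha_r$$
does not depend on the representatives. Unit vectors are denoted by $\mathbf e_i$. Norms without a subscript are Euclidean or spectral.

### 2.2 Selections and iteration counts

**Algorithm 1 (Gradient selection [1]).** Let $q$ be even. While $V(x)>0$, do the following. Choose up to $q/2$ pairs one after another, each with the largest positive violation among the pairs disjoint from the earlier ones. Then minimize $f$ exactly over the chosen variables.

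Read literally, [1, Algorithm 2] allows the pairs to overlap. We use the reading under which the rule of [2] is a special case. The two agree for $q=2$, and the proof of Corollary 1 explains how to handle the other reading.

**Definition 1.** For $0<\sigma\le1$, a *$\sigma$-selection* is any rule that chooses, in every iteration, one pair with violation at least $\sigma V(x)$.

The $1$-selections are Algorithm 1 for $q=2$ with all possible ways of breaking ties.

**Definition 2.** Let $\Delta(x):=f(x)-f^*$, where $f^*$ is the optimal value. For a run $x^0,x^1,\dots$, let $T(\varepsilon)$ be the least $k$ with $\Delta(x^k)\le\varepsilon\Delta(x^0)$.

An iteration on a pair $(i,j)$ with violation $v$ lowers $z_i$ and raises $z_j$ by the same amount $t>0$. It moves $x$ by $tp$, where $p=\lambda_j\mathbf e_j-\lambda_i\mathbf e_i$. We call it *clipped* if afterwards $i$ is not a top candidate or $j$ is not a bottom candidate. If it is not clipped, then

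$$t=\frac{v}{p^\top Qp},\qquad f(x)-f(x+tp)=\frac{v^2}{2\,p^\top Qp}. \tag{2}$$

**Lemma 1.** *Let $Q\succeq I$ and let $x$ be feasible. Let $y$ minimize $f$ over the feasible points that agree with $x$ outside a given set of classes, all of which have $\alpha_r\ge w$. Then*
$$f(x)-f(y)\le\frac{mV(x)^2}{2w^2},\qquad \|x-y\|\le\frac{\sqrt m\,V(x)}{w}.$$
*Variables with $l_i=u_i$ need not be counted in $m$.*

*Proof.* Let $D=y-x$ and $\zeta_i=D_i/\lambda_i$. In each class the $\zeta_i$ sum to zero. They are negative only at top candidates and positive only at bottom candidates. Let $i_0$ have the smallest $|\lambda_i|$ in the class. Summing over the class,
$$-\sum_i h_i\zeta_i\le V(x)\cdot\tfrac12\sum_i|\zeta_i|\le V(x)\sum_{i\ne i_0}|\zeta_i|\le\frac{V(x)}{w}\sum_i|D_i| .$$
Hence $-\nabla f(x)^\top D\le\rho\|D\|$ with $\rho=\sqrt m\,V(x)/w$, and
$$f(x)-f(y)\le\rho\|D\|-\tfrac12\|D\|^2\le\rho^2/2.$$
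Optimality of $y$ gives $\nabla f(y)^\top D\le0$. Therefore $\|D\|^2\le D^\top QD\le-\nabla f(x)^\top D\le\rho\|D\|$. □

## 3 Lower Bounds

In all examples $c=0$ and $d=Ax^0$. Variables that are not mentioned are fixed by $l_i=u_i=0$, and $Q$ agrees with the identity in their rows and columns. The other bounds are so wide that no point with $f(x)\le f(x^0)$ reaches them. Thus no iteration is clipped.

### 3.1 Unequal columns within a class

Suppose that most of the error could be removed by one iteration on two variables with long columns. If a variable with a short column always has a slightly more extreme value of $h$, that pair is never selected. The two variables then exchange only the small amounts that the short columns can carry between them.

**Theorem 1.** *Let $q=2$, let the representatives be arbitrary, and let $L_1\ge\dots\ge L_n$ be the column lengths in one class of $A$.*

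*(a) Let $n\ge3$ and $\chi=L_2/L_n$. There is a problem with constraint matrix $A$ and $Q=I$, and a run of Algorithm 1 with suitably broken ties, such that $T(\varepsilon)\ge\frac14\chi^2\ln(1/\varepsilon)$ for all $\varepsilon\le1/36$.*

*(b) Let $n\ge5$, $\chi=L_2/L_{n-2}\ge4$ and $\delta>0$. There is a problem with constraint matrix $A$ and $\|Q-I\|\le\delta$, and a starting point, such that the maximal violating pair is unique in every iteration and*
$$\Delta(x^{k+1})\ge(1-8/\chi^2)\,\Delta(x^k)\quad\text{for all }k.$$

*Proof.* Let $P$ and $N$ be the indices of the two longest columns of the class. Write $\gamma_i=\lambda_i^2$, and let $\alpha$ be the value $\alpha_r$ of the class, so that $\gamma_P,\gamma_N\le\alpha^2$. In both examples $Q$ agrees with the identity in rows $P$ and $N$. With $G=|h_P-h_N|$, formula (2) for this pair gives

$$\Delta(x)\ge\frac{G^2}{2(\gamma_P+\gamma_N)}\ge\frac{G^2}{4\alpha^2}. \tag{3}$$

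(a) Use $P$, $N$ and the index $j$ of the shortest column. Start with $h_j=h_P>h_N$. The pair $(j,N)$ is maximal. After this iteration $h_j=h_N$, and $G$ has been divided by $1+\gamma_N/\gamma_j\le1+\chi^{-2}$. Now $(P,j)$ is maximal, and the argument repeats with the roles of $P$ and $N$ exchanged.

Lemma 1 gives $\Delta(x^0)\le3G^2/(2\alpha^2)$ for the initial $G$. Together with (3),
$$\Delta(x^k)\ge\tfrac16(1+\chi^{-2})^{-2k}\Delta(x^0).$$
So $T(\varepsilon)\ge\frac12\chi^2\ln(1/(6\varepsilon))$, which implies the claim.

(b) Use $P$, $N$ and the indices of the three shortest columns. These three have $\gamma_i\ge\chi^2\alpha^2$. Over the five indices, put
$$\eta=\frac{\min\gamma_i}{2\max\gamma_i}\le\frac1{32}.$$
For distinct $i,j$ among the three short columns, set $Q_{ij}=\tau/(\lambda_i\lambda_j)$. Here $0<\tau\le\eta\chi^2\alpha^2/4$, and $\tau$ is small enough that $\|Q-I\|\le\delta$. All other entries are those of $I$. In the coordinates $z$, the Hessian has diagonal $(\gamma_i)$ and the entry $\tau$ between any two short columns.

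Call a point *regular* if, possibly after negating $h$ and exchanging $P$ and $N$, the short columns can be named $1,2,3$ so that

$$G=h_P-h_N>0,\quad h_1=h_P+\xi,\quad h_2=h_N+y,\quad h_3=h_P,\qquad 0<\xi\le G,\quad 0<y\le\eta G. \tag{4}$$

Since $Q$ is invertible, we can start at a regular point. At such a point $h_1$ is the unique largest value and $h_N$ the unique smallest. The iteration on $(1,N)$ has $t=(G+\xi)/(\gamma_1+\gamma_N)$. It raises $h_N$ by $\gamma_Nt$, makes $h_1$ equal to $h_N$, and lowers $h_2$ and $h_3$ by $\tau t$.

Now negate $h$, exchange $P$ and $N$, and rename $(2,3,1)$ as $(1,2,3)$. The equations in (4) then hold with
$$G'=G-\gamma_Nt,\qquad \xi'=\gamma_Nt+\tau t-y,\qquad y'=\tau t .$$
From $G<G+\xi\le2G$ we obtain
$$y\le\eta G<\gamma_Nt\le2G/\chi^2\le G/8,\qquad 0<\tau t\le\eta G/2 .$$
Hence $G'\ge7G/8$, $0<\xi'\le G'$ and $0<y'\le\eta G'$. So the new point is regular.

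By (2), the iteration decreases $f$ by
$$\frac{(G+\xi)^2}{2(\gamma_1+\gamma_N)}\le\frac{2G^2}{\chi^2\alpha^2}.$$
By (3), this is at most $8\Delta(x)/\chi^2$. □

**Corollary 1.** *Let $q$ be even and let $W\ge4$ be an integer. There is a problem with $5q/2$ variables, bounds $-1\le x_i\le1$, one equality constraint with coefficients in $\{1,W\}$, and $\|Q-I\|\le1/(4W^2)$, on which Algorithm 1 has $\Delta(x^k)>1/8$ for all $k<W^2/16$. The working sets are uniquely determined. For fixed $q$, the problem and the starting point have encoding length $O(\log W)$.*

*Proof.* For $q=2$, apply the construction in (b) to $A=(W,W,1,1,1)$ with $\lambda=(1/W,1/W,1,1,1)$. Take $\tau=1/(8W^2)$ and
$$h_P=-h_N=\frac1{2W},\qquad \xi=G/2,\qquad y=\eta G.$$
Then $\|\nabla f(x^0)\|^2<0.6$ and $Q\succeq(1-\tau)I$, so $f(x)\le f(x^0)$ implies $\|x\|<1$. By (3), $\Delta(x^0)\ge1/4$. Therefore $\Delta(x^k)\ge\frac14(1-8k/W^2)$.

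For larger $q$, take $q/2$ identical copies with a block diagonal Hessian, and add up their constraints. The working set consists of the copies of the maximal violating pair. The subproblem is strictly convex and invariant under permuting the copies. Its solution therefore performs the iteration for $q=2$ in each copy.

If overlapping pairs are allowed, keep the $q/2$ constraints separate, with the same representative in each. The selection and the iterates are then the same. □

### 3.2 The choice of representatives

Algorithm 1 compares violations across classes, and the representatives set the scale of this comparison. Any choice is admissible in [1].

**Theorem 2.** *Let $s\ge2$, and number the classes so that $\alpha_1\le\dots\le\alpha_s$. Let $0<\sigma\le1$ and $\delta>0$. There is a problem with constraint matrix $A$ and $\|Q-I\|\le\delta$, and a starting point, such that every $\sigma$-selection has*
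$$T(\varepsilon)\ge c_0^{\,s}\,\ln(1/\varepsilon)\prod_{r=2}^{s-1}\Big(1+\ln\frac{\alpha_r}{\alpha_{r-1}}\Big)\qquad(\varepsilon\le1/64),$$
*where $c_0>0$ depends only on $\sigma$ and $\delta$.*

We use a *chain* of $n\ge2$ disjoint pairs $(i_r,j_r)$, each lying in one class. Their weights $w_r=\max(|\lambda_{i_r}|,|\lambda_{j_r}|)$ are assumed to satisfy $w_1\le\dots\le w_n$. Put
$$p_r=(\lambda_{i_r}\mathbf e_{i_r}-\lambda_{j_r}\mathbf e_{j_r})/w_r,\qquad \pi_r=\|p_r\|^2\in[1,2].$$
For $0<\theta\le1/8$, let
$$Q=I-2\theta\sum_{r<n}\frac{p_rp_{r+1}^\top+p_{r+1}p_r^\top}{\pi_r\pi_{r+1}} ,$$
so that $\|Q-I\|\le4\theta$.

For $x=\sum_r\xi_rp_r$ we have $f(x)=\frac12\xi^\top R\xi$. The matrix $R\succeq\frac12I$ is tridiagonal, with diagonal $(\pi_r)$ and off-diagonal entries $-2\theta$. With $g=R\xi$, pair $r$ has violation $w_rg_r$.

An iteration on pair $r$ is called a *move at $r$*, and the current $g_r$ is its *mass*. The move sets $g_r$ to zero and adds the fraction $2\theta/\pi_r\in[\theta,2\theta]$ of the mass to each neighboring entry of $g$. We start from $g=(1,\theta,0,\dots,0)$. Then $g\ge0$ throughout, $d=0$ and $f^*=0$.

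For $2\le r\le n-1$, let $\nu_r$ be the number of integers $j\ge1$ with
$$\sigma^2\theta^{2j-1}\,w_r/w_{r-1}>2 .$$

**Lemma 2.** *Suppose that all $\nu_r\ge1$, and that every iteration is a move at some $r$ with $w_rg_r\ge\sigma\max_iw_ig_i$.*

*(i) If $n\ge3$, then at least $\prod_{r=2}^{n-1}\nu_r$ moves occur before the first move at $1$, and between any two moves at $1$.*

*(ii) As long as at most $j$ moves at $1$ have occurred, $f(x)\ge\theta^{4j}f(x^0)/8$.*

*Proof.* (i) Fix $2\le r\le n-1$. Suppose that, for some $U>0$, the current point satisfies

$$w_ig_i\le2U\ \ (i<r-1),\qquad g_{r-1}\le\frac U{w_{r-1}},\qquad\sum_{i\ge r}g_i\le\frac U{w_{r-1}},\qquad g_r\ge\frac{\sigma\theta U}{w_{r-1}}. \tag{5}$$

We claim that at least $\nu_r$ moves at $r$ precede the next move at an index below $r$.

Until that move, every move reduces $\sum_{i\ge r}g_i$ by at least half its mass. The total mass moved is thus at most $2U/w_{r-1}$, and $g_{r-1}$ grows by at most $U/(2w_{r-1})$. So $w_ig_i\le2U$ for all $i<r$. Consequently, no move below $r$ is possible while some $w_ig_i$ exceeds $2U/\sigma$.

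Put $\mu_j=\sigma\theta^{2j-1}U/w_{r-1}$. Then $w_r\mu_j>2U/\sigma$ for $j\le\nu_r$. Since $g_r\ge\mu_1$, there is a first move at $r$, and its mass is at least $\mu_1$.

Suppose that the $j$-th move at $r$ had mass at least $\mu_j$, and that $j<\nu_r$. Afterwards $g_r=0$ and
$$w_{r+1}g_{r+1}\ge w_r\theta\mu_j>2U/\sigma .$$
So a move at $r+1$ occurs before any further move at an index $\le r$. It leaves $g_r\ge\theta^2\mu_j=\mu_{j+1}$, which forces another move at $r$ with at least this mass. The claim follows.

Condition (5) holds at the start for $r=2$ and $U=w_1$. It also holds after every move at $r-1$, where $U$ is the value of $\max_iw_ig_i$ just before that move. Only the third inequality needs a check. Since all $\nu_i\ge1$, we have $w_i\ge16w_{i-1}$ for $2\le i\le n-1$. Therefore
$$\sum_{i\ge r}g_i\le\frac{2\theta U}{w_{r-1}}+U\sum_{i\ge r}\frac1{w_i}\le\Big(\frac14+\frac1{15}+\frac1{16}\Big)\frac U{w_{r-1}} .$$
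Applying the claim for $r=2,\dots,n-1$ in turn proves (i).

(ii) A positive definite matrix with non-positive off-diagonal entries has a non-negative inverse, so $\xi\ge0$. From $g_2\ge0$ we get $\xi_2\ge\theta\xi_1$. Only moves at $1$ change $\xi_1$, and they replace it by $2\theta\xi_2/\pi_1\ge\theta^2\xi_1$.

Initially $g_1=1$ gives $\xi_1\ge1/2$, and $\xi_2\le2\|g\|<3$. Hence $f(x^0)=\frac12(\xi_1+\theta\xi_2)\le2\xi_1^2$. Since $f\ge\xi_1^2/4$ at all times, (ii) follows. □

*Proof of Theorem 2.* Let $\theta=\min(1/8,\delta/4)$ and $K=(2/(\sigma^2\theta))^2$. Keep class $1$, class $s$, and each class $r$ in between with $\alpha_r/\alpha_{r-1}\ge K$. Build the chain from the two longest columns of each kept class. The weights are the corresponding $\alpha_r$, and no other pair can be selected.

Each inner member of the chain, coming from class $r$, has
$$\nu\ge\frac{\ln(\alpha_r/\alpha_{r-1})}{4\ln(1/\theta)}>0 .$$
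Each omitted class contributes at most $1+\ln K$ to the product in the theorem. By Lemma 2(ii), reaching accuracy $\varepsilon\le1/64$ takes at least $\ln(1/\varepsilon)/(8\ln(1/\theta))$ moves at $1$. Lemma 2(i) completes the proof. □

For example, let class $r$ consist of the columns $2^{11r}\mathbf e_r$ and $\mathbf e_r$, and take $\theta=1/8$ and $\sigma=1$. Then $Q$ has condition number at most $3$. With the long columns as representatives, all $\nu_r\ge2$, and so $T(1/10)\ge2^{s-2}$. With the short columns as representatives, Theorem 4 below bounds $T(1/10)$ by a polynomial in $s$.

### 3.3 Nearly maximal pairs in a single class

The run in Theorem 1(b) avoids ties only by small margins. One might hope to repair the method by preferring long columns among nearly maximal pairs. The next result rules out a polynomial bound for such rules, even with one constraint, where the representative plays no role.

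**Theorem 3.** *Fix $\sigma\in(1/2,1]$. For every $n\ge3$ there is a problem with $2n$ variables, one equality constraint, $\|Q-I\|\le2^{-n}$ and entries of $O(n^3)$ bits, and a starting point, such that every $\sigma$-selection has $T(1/10)\ge2^{n-2}$.*

*Proof.* Put
$$b=\lceil2^{5n+2}/(2\sigma-1)\rceil,\qquad\theta=b^{-n},\qquad w_r=b^{(4n+1)(r-1)} .$$
Give the variables $i_r$ and $j_r$ the coefficient $w_n/w_r$, so that we may take $\lambda_{i_r}=\lambda_{j_r}=w_r$. Use the chain on these pairs. Here $\pi_r=2$ and $h_{i_r}=-h_{j_r}=w_rg_r/2$. A move passes exactly the fraction $\theta$ to each neighbor.

We show that, up to and including the first move at $1$, a $\sigma$-selection must make the move at the index maximizing $w_rg_r$.

Along a sequence of moves, each $g_r$ is a polynomial in $\theta$ with non-negative integer coefficients. If we substitute $1/2$ for $\theta$, then $\sum_rg_r$ starts at $3/2$ and never increases. So if $g_r\ne0$ has lowest degree $k_r$, then $\theta^{k_r}\le g_r\le2(2\theta)^{k_r}$. Equivalently,
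$$b^{E_r}\le w_rg_r\le2^{k_r+1}b^{E_r},\qquad E_r=(4n+1)(r-1)-nk_r .$$
The exponents $E_r\equiv r-1\pmod n$ are distinct.

Put $\eta=2^{5n+1}/b<2\sigma-1$. Before the first move at $1$, we have $V=\max_rw_rg_r\ge w_1g_1\ge1$. Indices with $k_r\ge5n$ satisfy
$$w_rg_r\le2w_n(2\theta)^{5n}\le\eta\le\eta V.$$
All other non-zero values $w_rg_r$ lie in intervals $[b^{E_r},2^{5n}b^{E_r}]$ with distinct $E_r$. Hence the maximizer $r$ is unique, and all other values are at most $\eta V$.

Every pair other than $(i_r,j_r)$ therefore has violation at most $(1+\eta)V/2<\sigma V$, and the move at $r$ is forced. Lemma 2 now applies with $\sigma=1$. Since $\theta^3w_r/w_{r-1}=b^{n+1}>2$, all $\nu_r\ge2$, and the claim follows. □

## 4 Upper Bound for Working Sets of Size Two

The following bound allows active bounds, degenerate solutions and arbitrary tie-breaking.

**Theorem 4.** *Let $q=2$, and let $Q$ be positive definite with condition number at most $\kappa$. Let $[\alpha^{(1)},\beta^{(1)}],\dots,[\alpha^{(n)},\beta^{(n)}]$ be the connected components of $\bigcup_r[\alpha_r,\beta_r]$, in increasing order. For $\varepsilon\le1/2$, every run of Algorithm 1 satisfies*
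$$T(\varepsilon)\le(m\kappa)^{O(n)}\,\ln(1/\varepsilon)\;\prod_{b=1}^n\Big(\frac{\beta^{(b)}}{\alpha^{(b)}}\Big)^2\;\prod_{b=2}^{n}\Big(1+\ln\frac{\alpha^{(b)}}{\alpha^{(b-1)}}\Big).$$
*If the last component comes from a single class with two columns, the last factor of the second product can be omitted.*

**Corollary 2.** *Fix $m$ and $\kappa>1$, and let $q=2$ and $\varepsilon\le1/64$. For given $A$ and representatives, let $T^*$ be the supremum of $T(\varepsilon)$ over all problems (1) with condition number at most $\kappa$, all starting points and all ways of breaking ties. The following hold, with constants depending only on $m$ and $\kappa$.*

*(i) Suppose that some class has at least three columns. Then $T^*=\Omega(\chi(A)^2\ln(1/\varepsilon))$ for every choice of representatives. If each class is represented by its second longest column, then $T^*=\Theta(\chi(A)^2\ln(1/\varepsilon))$.*

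*(ii) Suppose that all classes have two columns, $s\ge2$ and $\alpha_1\le\dots\le\alpha_s$. Then for every choice of representatives,*
$$T^*=\Theta\Big(\ln(1/\varepsilon)\prod_{r=2}^{s-1}\Big(1+\ln\frac{\alpha_r}{\alpha_{r-1}}\Big)\Big).$$

*Proof.* The lower bounds are Theorems 1(a) and 2. In (i), the stated choice makes all $\alpha_r=1$, so the only component is $[1,\chi(A)]$. In (ii), every component is a point. The factor for $r=s$ equals $1$ if $\alpha_s=\alpha_{s-1}$, and can be omitted otherwise. □

It remains to prove Theorem 4. The idea that many clipped iterations force the gradient to change comes from [4, 1, 8]. Here we need it for a group of classes whose iterations are interrupted by arbitrarily many others.

### 4.1 Technical Lemmata

Scale $f$ so that $I\preceq Q\preceq\kappa I$. Merge consecutive components whenever $\alpha^{(b+1)}<20\kappa\sqrt m\,\beta^{(b)}$, and call the resulting groups of classes *levels*. Let $\underline\lambda_b$ be the smallest $\alpha_r$ and $\overline\lambda_b$ the largest $\beta_r$ in level $b$. Then

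$$\underline\lambda_{b+1}\ge20\kappa\sqrt m\;\overline\lambda_b . \tag{6}$$

The level of an iteration is the level of its pair. A *stretch* is a sequence of consecutive iterations.

Let $x^{[b]}$ minimize $f$ over the feasible points that agree with $x$ on all levels below $b$, and put $\Delta_b(x)=f(x)-f(x^{[b]})$. If $b$ is the highest level, let $x^{[b+1]}=x$. Clearly $\Delta_1=\Delta$ and $\Delta_{b+1}\le\Delta_b$. During a stretch of levels $\ge b$, the quantities $\Delta_b$ and $f$ decrease by the same amounts.

We use two standard facts. First, optimality in the subproblem gives, as in [1, Lemma 1],

$$f(x^k)-f(x^{k+1})\ge\tfrac12\|x^{k+1}-x^k\|^2. \tag{7}$$

Second, let feasible points $x$ and $x'$ agree below level $b$, and let $D$ be the difference of their level-$b$ parts. Then

$$\|x^{[b+1]}-x'^{[b+1]}\|\le2\kappa\|D\|. \tag{8}$$

Indeed, the higher variables range over the same convex set in both minimizations. If $D'$ is the difference of their optimal values, adding the two optimality conditions gives $\|D'\|^2\le\kappa\|D\|\,\|D'\|$.

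**Lemma 3.** *Fix $\bar h\in\mathbb R^m$ and a stretch. Suppose that each of its level-$b$ iterations is clipped and starts at a point $x$ with $|h_i(x)-\bar h_i|\le V(x)/10$ for all $i$ in level $b$. Then there are at most $m^3$ such iterations.*

*Proof.* For each class $r$ of level $b$, let $M_r$ be the maximum of $\bar h$ over its top candidates and $N_r$ the minimum over its bottom candidates. The maximum of the empty set is $-\infty$ and its minimum is $+\infty$. Put $\bar V=\max_r(M_r-N_r)$. These quantities change only in level-$b$ iterations.

Consider such an iteration, on a pair $(i,j)$ of class $r$ with violation $V$. Since the pair is maximal,
$$\bar h_i-\bar h_j\ge\tfrac45V,\qquad\tfrac45V\le\bar V\le\tfrac65V,\qquad\bar h_i\ge M_r-\tfrac15V,\qquad\bar h_j\le N_r+\tfrac15V .$$
Consequently,

$$\bar h_i-\bar h_j\ge\tfrac23\bar V>0,\qquad\bar h_i\ge M_r-\tfrac14\bar V,\qquad\bar h_j\le N_r+\tfrac14\bar V. \tag{9}$$

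Only $j$ can become a new top candidate, and only $i$ a new bottom candidate. Since $\bar h_j<\bar h_i$, no $M_r$ ever increases and no $N_r$ ever decreases. Thus $\bar V$ is non-increasing. As a difference of two entries of $\bar h$, it takes at most $m^2$ values.

Now consider the level-$b$ iterations that share one value of $\bar V$. Suppose that $i$ is the top member of one pair and the bottom member of a later pair $(i',i)$. By (9) and the monotonicity of $M_r$,
$$\bar h_i+\tfrac23\bar V\le\bar h_{i'}\le\bar h_i+\tfrac14\bar V,$$
which is impossible. The opposite order is excluded in the same way using $N_r$. So each index appears in only one role.

A clipped iteration deprives one of its indices of the candidacy for its role. The index could regain it only by appearing in the other role. Hence there are at most $m$ iterations for each value of $\bar V$. □

**Lemma 4.** *Suppose that all iterations of a stretch have level at least $b$ and violation at least $v$, and that $m^3+1$ of them have level $b$. Then $f$ decreases during the stretch by at least*
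$$\frac{v^2}{3200\,m^3\kappa^4\,\overline\lambda_b^{\,2}} .$$

*Proof.* If one of the level-$b$ iterations is not clipped, (2) gives a decrease of at least $v^2/(4\kappa\overline\lambda_b^{\,2})$. So assume that all are clipped.

Let $x$ be the starting point of the first of them, and put $\bar h=h(x^{[b+1]})$. By Lemma 3, one of them starts at a point $x'$ with $|h_i(x')-\bar h_i|>V(x')/10$ for some $i$ in level $b$. Hence
$$\|x'-x^{[b+1]}\|>\frac{V(x')}{10\kappa\overline\lambda_b}.$$
On the other hand, Lemma 1 and (6) give
$$\|x'-x'^{[b+1]}\|\le\frac{V(x')}{20\kappa\overline\lambda_b}.$$
By (8), the level-$b$ parts of $x$ and $x'$ differ by more than $v/(40\kappa^2\overline\lambda_b)$ in norm. This difference is a sum of at most $m^3$ steps. The claim follows from (7) and the Cauchy–Schwarz inequality. □

### 4.2 Proof of the Upper Bound

A *$(b,E,v)$-episode* is a stretch of iterations with level at least $b$ and violation at least $v$ that starts at a point with $\Delta_b\le E^2$. Write $\ln^+t=\max(0,\ln t)$.

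We show by downward induction on $b$ that such an episode has length at most

$$C_b\big(1+\ln^+(E\underline\lambda_b/v)\big), \tag{10}$$

where

$$C_b=(m\kappa)^{O(1)}\Big(\frac{\overline\lambda_b}{\underline\lambda_b}\Big)^2\Big[1+C_{b+1}\Big(1+\ln\frac{\underline\lambda_{b+1}}{\underline\lambda_b}\Big)\Big]. \tag{11}$$

For the highest level, the bracket is replaced by $1$.

Call a $(b,F,v_F)$-episode with $v_F=F\underline\lambda_b/\sqrt{2m}$ a *phase*. During a phase, $f$ decreases by at most $F^2$. By Lemma 4, a phase therefore contains at most
$$(m^3+1)\big(1+6400\,m^4\kappa^4(\overline\lambda_b/\underline\lambda_b)^2\big)$$
iterations of level $b$.

Since $\Delta_{b+1}\le\Delta_b\le F^2$, the stretches before, between and after these iterations are $(b+1,F,v_F)$-episodes. By the induction hypothesis, each has length at most
$$C_{b+1}\big(1+\ln(\sqrt{2m}\,\underline\lambda_{b+1}/\underline\lambda_b)\big).$$
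So the length of a phase is bounded by an expression of the form (11).

Now take any $(b,E,v)$-episode and consider $F=E,E/2,E/4,\dots$ in turn. By Lemma 1, the iterations that start with $F^2/4<\Delta_b\le F^2$ have violation at least $v_F$, so they form a phase. Once $F\le v/\underline\lambda_b$, all remaining iterations form a single phase. The episode thus consists of $O(1+\ln^+(E\underline\lambda_b/v))$ phases. This proves (10).

By Lemma 1, the first $T(\varepsilon)$ iterations of a run form a $(1,E,v)$-episode with $E^2=\Delta(x^0)$ and $v=E\underline\lambda_1\sqrt{2\varepsilon/m}$. Hence
$$T(\varepsilon)\le C_1\big(1+\ln\sqrt{m/(2\varepsilon)}\big).$$

It remains to unroll (11) and pass from levels back to components. Each merger costs a factor of at most $400\kappa^2m$ in the product of the squared ratios. Each factor $1+\ln(\underline\lambda_{b+1}/\underline\lambda_b)$ is at most the product of the corresponding factors for the components it spans. This gives the stated bound.

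Finally, suppose that the last component comes from one class with two columns. If it was merged with its predecessor, the last logarithmic factor was never used. Otherwise it forms the highest level by itself. A stretch of that level has length at most one, because one iteration optimizes the class exactly, so the factor is again not needed. □

## 5 Final remarks and open problems

Gradient selection converges on the problem class of [1], but its iteration count there has no bound polynomial in the input length, even at fixed accuracy. This separates it from the rate certifying selection of [7]. The usual $C$-SVM and $\nu$-SVM have $\chi(A)=1$ and are not affected. For other problems and $q=2$, Corollary 2 gives a simple rule: represent each class by its second longest column.

For classes with two columns, Algorithm 1 with $q=2$ is a weighted Gauss–Southwell rule, and the recommended choice corresponds to normalizing by the coordinate curvature as in [11]. With widely separated weights the rule behaves much like a least-index rule. The nested runs in Lemma 2 are in the spirit of Murty's exponential examples for pivoting methods [12].

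Three questions remain open.

1. Our upper bounds cover only $q=2$. Does a quadratic bound in $\chi(A)$ hold for every $q$?
2. Without ties, Theorem 1(b) gives a lower bound in terms of the third shortest column of a class rather than the shortest. Can a good tie-breaking rule attain it, up to logarithmic factors?
3. Theorem 4 is shown to be tight only in the cases of Corollary 2. What is the exact order for arbitrary classes and arbitrary representatives?
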